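# Characterization of Generic Stability for Cone Increasing Constraints over Arbitrary Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the closed sets $C\subseteq\mathbb R^n$ with respect to which a generic system of locally Lipschitzian, cone increasing inequalities is metrically regular at every feasible point. Genericity refers to the Lipschitz norm on bounded sets. This answers a question of Henrion, who had settled the case of boxes. The answer depends only on the set $P(C)$ of points where $C$ has a strictly positive limiting normal. If a generic increasing function has no zero in $P(C)$, regularity is generic. Otherwise it fails on a nonempty open set, in which error bounds with any prescribed modulus also fail generically. For a nonempty compact convex set, regularity is generic exactly when the set has a greatest element. If $P(C)$ has $\sigma$-finite length and its points carry strictly positive Fréchet normals, the exact condition is pure unrectifiability. If $P(C)$ is uniformly disconnected, it is the absence of compact subsets of lower dimension greater than one. For compact $C$, the same alternative governs chance constraints in which both the distribution and the inner mapping vary.

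**Mathematics Subject Classifications (2020).** 90C31, 90C15, 49J53, 28A75, 28A80.

**Key words:** metric regularity, genericity, cone increasing constraints, chance constraints, stable values, rectifiability, lower dimension.

## 1. Introduction

Consider a chance constraint
$$F(h(x))\ge p,\qquad x\in C, \tag{1}$$
where $F$ is the distribution function of a random demand, $h$ describes the supply, and the closed set $C$ collects the deterministic restrictions. Quantitative stability of (1) under changes of the distribution rests on metric regularity with respect to $C$, see [14, 22]. The hypothesis concerns solutions which are not known in advance, so one would like it to hold at all feasible points for typical data.

For smooth data, statements of this kind follow from Sard's theorem [17, 23]. Nonsmooth versions are available for tame problems [4, 16] and for certain continuous selections of smooth functions [2]. A distribution function need not have any such structure, but it is always nondecreasing. Henrion [13] showed that this can suffice. Among locally Lipschitzian nondecreasing mappings, regularity at all feasible points is generic if $C$ is a box, whereas without monotonicity it is not generic even for $C=\mathbb R$. After Corollary 3.18 of [13] he asked to what extent the box structure is needed. His Example 3.19 shows that a sufficient condition for regularity can fail robustly over a half-plane. As he points out, this does not decide the question even for that set.

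We answer the question for every closed set $C$ and every closed, convex, pointed ordering cone. Let $P(C)$ be the set of points at which $C$ has a limiting normal in the interior of the dual cone. For a compact box with the usual order, this is the upper corner, and the proof in [13] makes the constraints inactive there. Theorem 3.6 shows that this is the only mechanism for generic regularity. If the zeros of some strongly increasing function cannot be removed from $P(C)$ by small perturbations, then a whole open set of constraints is irregular. A generic member of this open set does not even have a Hölder or logarithmic error bound. This contrasts with smooth constraints over a polyhedron, which may stay active on $P(C)$ and are generically regular by transversality.

The second part of the results expresses the criterion geometrically. A nonempty compact convex set gives generic regularity if and only if it has a greatest element. Thus a single budget restriction $x_1+x_2\le1$, $x\ge0$, destroys genericity. For semialgebraic sets and cones, the condition is finiteness of $P(C)$. For irregular sets, exact criteria in terms of rectifiability and of lower dimension are proved under the respective hypotheses of Theorems 3.8 and 3.9. Hausdorff dimension does not decide the question: regularity can be generic although the dimension of $P(C)$ is arbitrarily close to $n$.

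The last part returns to (1) with compact $C$. The characterization holds in full when the pair $(F,h)$ varies, which is the setting of [13, Theorem 3.20]. When $h$ is the identity and only $F$ varies, we treat the cases where $P(C)$ is finite or contains a nondegenerate continuum. These cover all convex and all semialgebraic compact sets.

Several tools are adapted from elsewhere. Stable values come from dimension theory [15], where perturbations are measured in the uniform norm. Typical Lipschitz functions in the uniform norm are studied in [3, 6], and the link between unrectifiability and approximation of Lipschitz functions appears in [1, 3]. Those approximations may change slopes by a fixed amount, which our topology forbids. Our ladders are a variant of Conley's chains [8]. That a Cantor set can cover an interval robustly is the blender phenomenon of [5], and random translations are used to produce intervals in [10, 20]. Theorem 3.9 uses these two ideas for sets without dynamics or self-similarity.

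## 2. Preliminaries

Throughout, $C\subseteq\mathbb R^n$ is closed and $K\subseteq\mathbb R^n$ is a closed convex cone with $K\cap(-K)=\{0\}$. Put
$$K^+=\{v\mid\langle v,k\rangle\ge0\ \ \forall k\in K\},\qquad U=\operatorname{int}K^+\neq\emptyset .$$
The main case is $K=\mathbb R^n_+$, but $K=\{0\}$ is allowed. We write $B(x,r)$ for open balls, $\mathbb B$ for the closed unit ball, $\mathbf 1=(1,\dots,1)$, and $\partial_c$ for Clarke's subdifferential [7]. Let
$$\|u\|_A=\max\{\sup\nolimits_A|u|,\ \operatorname{Lip}(u|_A)\},\qquad \|u\|=\|u\|_{\mathbb R^n}.$$
By McShane's theorem, a real Lipschitz function on $A$ extends to $\mathbb R^n$ with the same Lipschitz constant and the same bound.

Let $\mathcal M_m$ be the set of locally Lipschitzian $f:\mathbb R^n\to\mathbb R^m$ with $f(x+k)\ge f(x)$ for all $x$ and all $k\in K$. Equivalently, $\partial_cf_i(x)\subseteq K^+$ for all $i$ and $x$. The seminorms $\|\cdot\|_B$, with $B$ a ball, make $\mathcal M_m$ completely metrizable. This is the topology of [13]. A property is *generic* if it holds on a countable intersection of open dense sets.

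Write $M_f(y)=\{x\in C\mid f(x)\ge y\}$. A *gauge* is a continuous, strictly increasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$.

**DEFINITION 2.1.** The constraint $f\ge0$ is *metrically regular* with respect to $C$ at $\bar x\in M_f(0)$ if, for some $a>0$,
$$\operatorname{dist}(x,M_f(y))\le a\,|(y-f(x))_+|$$
for all $x\in C$ near $\bar x$ and all $y$ near $0$. It is *globally metrically regular* if this holds at every $\bar x\in M_f(0)$. It has an *$\omega$-error bound* at $\bar x$ if $\operatorname{dist}(x,M_f(0))\le a\,\omega(|(-f(x))_+|)$ for some $a>0$ and all $x\in C$ near $\bar x$.

The Fréchet normal cone $\widehat N(C;x)$ consists of all $v$ with $\langle v,y-x\rangle\le o(|y-x|)$ for $y\in C$. The limiting normal cone $N(C;x)$ consists of the limits of Fréchet normals at points of $C$ tending to $x$. It has a closed graph. We use the following consequence of Mordukhovich's criterion [19], see the display preceding (16) in [13].

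**THEOREM 2.2.** *A locally Lipschitzian constraint $f\ge0$ is metrically regular with respect to $C$ at $x\in M_f(0)$ if*
$$N(C;x)\cap\operatorname{conv}\bigcup_{i:\,f_i(x)=0}\partial_cf_i(x)=\emptyset. \tag{2}$$

The set which decides genericity is
$$P(C)=\{x\in C\mid N(C;x)\cap U\ne\emptyset\}.$$
The compact convex sets $V_k=\{v\in k\mathbb B\mid v+k^{-1}\mathbb B\subseteq K^+\}$ exhaust $U$, and $V_k\subseteq\operatorname{int}V_{k+1}$. Hence $P(C)$ is the union of the compact sets $P_k=\{x\in C\cap k\mathbb B\mid N(C;x)\cap V_k\neq\emptyset\}$, and
$$P_k\subseteq\operatorname{cl}\{d\in C\mid\widehat N(C;d)\cap V_{k+1}\ne\emptyset\}. \tag{3}$$

For a nonempty compact convex set $Q$ with support function $\sigma_Q$, let $\mathcal S(Q)$ consist of all $f:\mathbb R^n\to\mathbb R$ with
$$f(y)-f(x)\le\sigma_Q(y-x)\qquad\forall x,y .$$
These are the Lipschitz functions with $\partial_cf\subseteq Q$ everywhere. The class is closed under maxima, minima, addition of constants and pointwise limits. The union $\mathcal S\subseteq\mathcal M_1$ of all $\mathcal S(Q)$ with $Q\subseteq U$ is the class of *strongly increasing* functions.

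**DEFINITION 2.3.** A number $t$ is a *stable value* of $f$ on a compact set $X$ if $t\in(f+u)(X)$ whenever $\|u\|$ is sufficiently small. A subset of $\mathbb R^n$ is *thick* if some $f\in\mathcal S$ has a stable value on one of its compact subsets. Otherwise it is *thin*.

Length means one-dimensional Hausdorff measure. A set is *purely unrectifiable* if it meets every Lipschitz curve in a set of length zero. We need the Besicovitch–Federer theorem [18, Theorem 18.1], which passes from finite to $\sigma$-finite length by taking countable unions.

**THEOREM 2.4.** *A purely unrectifiable Borel set of $\sigma$-finite length in a Euclidean space projects onto a null set in almost every line through the origin.*

A compact set $Y$ with more than one point has *lower dimension greater than one* (see [12]) if there are $s>1$ and $c>0$ with the following property. For $y\in Y$ and $0<r<R\le\operatorname{diam}Y$, the set $Y\cap(y+R\mathbb B)$ contains at least $c(R/r)^s$ points at mutual distances at least $r$. A set is *uniformly disconnected* if it is bi-Lipschitz equivalent to an ultrametric space, see [9, Chapter 15].

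## 3. Results

### 3.1. THICK SETS AND LADDERS

We first relate thinness to genericity.

**LEMMA 3.1.**

(1) *Let $X$ be compact and thin, $f\in\mathcal M_1$ and $w\in U$. Then there are functions $u$ with arbitrarily small $\|u\|$ such that $f+\langle w,\cdot\rangle+u$ has no zero in $X$.*

(2) *A countable union $S$ of compact sets $X_k$ is thin if and only if all $X_k$ are thin, and this holds if and only if a generic $f\in\mathcal M_1$ has no zero in $S$.*

*Proof.* Put $g=f+\langle w,\cdot\rangle$. On a closed ball $B\supseteq X$ we have $\partial_cg\subseteq Q:=w+(K^+\cap L\mathbb B)\subseteq U$ for some $L$. By the mean value theorem, the function $y\mapsto\inf_{x\in B}\{g(x)+\sigma_Q(y-x)\}$ agrees with $g$ on $B$. It belongs to $\mathcal S(Q)$, so $0$ is not a stable value of it on $X$. This proves (1).

The perturbed function lies in $\mathcal M_1$ once $w+\|u\|\mathbb B\subseteq K^+$, and $w$ may be arbitrarily small. Hence the functions without zeros in a thin compact set form an open dense subset of $\mathcal M_1$. If all $X_k$ are thin, a generic function therefore has no zero in $S$. In that case $S$ is thin by Baire's theorem, because a thick compact subset would give a nonempty open set of functions with zeros in $S$. Finally, subsets of thin sets are thin. □

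The next lemma describes stable values without reference to perturbations. A *ladder* in a compact set $X$ is a sequence $\Gamma=(\Gamma^j)_{j\in\mathbb N}$ of finite sequences in $X$, all with the same first term $x^-$ and the same last term $x^+$. A *step* is an ordered pair of consecutive terms. A *limit step* is a limit of steps of $\Gamma^j$ along some subsequence $j\to\infty$. We say that $f$ *descends at rate* $\kappa$ on a pair $(x,y)$ if
$$f(y)-f(x)\le-\kappa|y-x|.$$

**LEMMA 3.2.** *Let $X$ be compact.*

(1) *If a continuous function $g$ descends at rate $0$ on all limit steps of a ladder in $X$, and $g(x^-)<0<g(x^+)$, then $g$ has a zero in $X$.*

(2) *Zero is a stable value of a Lipschitz function $f$ on $X$ if and only if there are $\varepsilon>0$ and a ladder in $X$ such that $f(x^-)<0<f(x^+)$ and $f$ descends at rate $\varepsilon$ on all limit steps.*

*Proof.* In (1), each $\Gamma^j$ has a step $(x^j,y^j)$ with $g(x^j)<0\le g(y^j)$. A cluster point $(x,y)$ satisfies $g(x)\le0\le g(y)\le g(x)$. Applying (1) to $f+u$ proves sufficiency in (2).

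Conversely, suppose that $f+u$ has a zero in $X$ whenever $\|u\|\le\varepsilon$. Fix $\delta>0$. Let $A$ consist of the points reachable from the nonempty set $X\cap\{f\le-\varepsilon\}$ by finite sequences in $X$ whose steps satisfy
$$f(y)-f(x)+\varepsilon|y-x|\le\delta .$$
Assume that $f<\varepsilon$ on $A$. The $\varepsilon$-Lipschitz function
$$u_0(z)=\inf_{x\in A}\{\varepsilon|z-x|-f(x)\}-\delta/2$$
satisfies $f+u_0<0$ on $A$ and $f+u_0>0$ on $X\setminus A$. Since $f-\varepsilon<0$ on $A$ and $f+\varepsilon>0$ on $X\setminus A$, both inequalities survive the truncation of $u_0$ to $[-\varepsilon,\varepsilon]$. This contradicts the choice of $\varepsilon$.

Hence such a finite sequence leads from $\{f\le-\varepsilon\}$ to $\{f\ge\varepsilon\}$. Take $\delta=1/j$, pass to a subsequence along which the endpoints converge, and add their limits as first and last terms. □

Local modifications will be made by the usual logarithmic cutoff.

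**LEMMA 3.3.** *Given $L,\tau,R>0$, put $r=Re^{-2L/\tau}$. Let $g,\varphi$ be $L$-Lipschitz with $g(d)=\varphi(d)$. Then there is a function $g'$ which equals $\varphi$ on $B(d,r)$, equals $g$ outside $B(d,R)$, and satisfies $|g'-g|\le2LR$. Moreover, for all $x,y$,*
$$g'(y)-g'(x)\le(1-\lambda)\big(g(y)-g(x)\big)+\lambda\big(\varphi(y)-\varphi(x)\big)+\tau|y-x| \tag{4}$$
*with some $\lambda\in[0,1]$, where $\lambda=0$ unless both points lie in $B(d,R)$.*

*Proof.* Let $\chi$ be the truncation to $[0,1]$ of $\frac{\tau}{2L}\log(R/|x-d|)$. Put $e=\varphi-g$ and $g'=g+\chi e$. If $0<|x-d|\le|y-d|$, take $\lambda=\chi(y)$. Then
$$\big|\chi(y)e(y)-\chi(x)e(x)-\lambda(e(y)-e(x))\big|=|\chi(y)-\chi(x)|\,|e(x)|\le\frac{\tau|y-x|}{2L|x-d|}\cdot2L|x-d| .$$
For $x=d$ the left side vanishes. Interchanging $x$ and $y$ gives the remaining case. □

We say that $g'$ arises by *gluing $\varphi$ into $g$*.

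To produce irregular constraints, we want to create sharp local maxima at many points of $C$. Such changes are not small in the Lipschitz norm and may destroy a stable value. The following lemma, which is the main step, shows that these points can first be removed from the thick set.

**LEMMA 3.4.** *Let $X$ be compact and thick, $V\subseteq U$ compact, and $D\subseteq X$ countable. If $\widehat N(X;d)\cap V\ne\emptyset$ for every $d\in D$, then $X\setminus D$ is thick.*

*Proof.* By Lemma 3.2 there are $f\in\mathcal S(Q_0)$ with $Q_0\subseteq U$ and a ladder $\Gamma_0$ such that $f(x^-)<0<f(x^+)$ and $f$ descends at a rate $\varepsilon>0$ on all limit steps. Choose $\eta\in(0,\varepsilon/3]$ with $Q_0+2\eta\mathbb B\subseteq U$. Rescaling $V$, assume $|v|\le\eta/2$ on $V$. Choose $\theta\in(0,\eta/6]$ with $V+3\theta\mathbb B\subseteq U$, and put
$$Q=\operatorname{conv}\big[(Q_0+2\eta\mathbb B)\cup(V+3\theta\mathbb B)\big].$$
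Fix $\tau^*\in(0,\theta/2]$ and $L>0$ with $Q+\tau^*\mathbb B\subseteq U\cap L\mathbb B$.

For $0\le\beta<\tau^*$, call a function $g$ and a ladder $\Gamma$ in $X$ from $x^-$ to $x^+$ a *$\beta$-admissible pair* if

- (A1) $g\in\mathcal S(Q+\beta\mathbb B)$;
- (A2) $g$ descends at rate $\theta-\beta$ on all limit steps;
- (A3) for some $\rho>0$, the original function $f$ descends at rate $\varepsilon$ on all limit steps of length less than $\rho$.

The pair $(f,\Gamma_0)$ is $0$-admissible.

*Claim.* Let $(g,\Gamma)$ be $\beta$-admissible, $d\in D\setminus\{x^-,x^+\}$ and $0<\tau<\tau^*-\beta$. Then there is a $(\beta+\tau)$-admissible pair $(g',\Gamma')$ with $|g'-g|\le\tau$ such that $\Gamma'$ avoids a neighborhood of $d$ and arises from $\Gamma$ by passing to a subsequence and deleting terms.

To prove the claim, normalize $d=0$ and $f(0)=g(0)=0$. We may assume $\operatorname{dist}(0,\Gamma^j)\to0$, since otherwise a subsequence suffices. Let $t$ range over the reciprocals of positive integers with $t<\min|x^\pm|$. For large $j$, let $I_t^j$ be the part of $\Gamma^j$ before its first term in $B(0,t)$, and let $O_t^j$ be the part after its last such term. By a diagonal argument we may assume, for every $t$, that

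- $I_t^j$ and $O_t^j$ converge in the Hausdorff metric to compact sets $I_t$ and $O_t$;
- the step leaving $I_t^j$ converges to $(a_t,a_t')$, and the step entering $O_t^j$ converges to $(b_t',b_t)$.

Put $I=\bigcup_tI_t$ and $O=\bigcup_tO_t$. Neither set contains $0$. We have $a_t\in I_t$, $b_t\in O_t$ and $|a_t'|,|b_t'|\le t$. Also $a_t'\in I\cup\{0\}$, because $a_t'\in I_{t'}$ whenever $t'<|a_t'|$.

Given $a\in I_t$ and $b\in O_{t'}$, we can *splice* $\Gamma$ at $(a,b)$. Choose terms $a^j\to a$ of $I_t^j$ and $b^j\to b$ of $O_{t'}^j$. For large $j$, the first precedes the second, and we delete everything between them. The new ladder avoids a neighborhood of $0$. Its limit steps are $(a,b)$ and limit steps of $\Gamma$ with both ends in $I_t$ or both ends in $O_{t'}$. Since only one limit step is new, (A3) persists with a possibly smaller $\rho$.

We shall either take $g'=g$ or glue some $\varphi\in\mathcal S(Q)$ into $g$. Then (A1) follows from (4). The function
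$$c(x,y)=g'(y)-g'(x)+(\theta-\beta-\tau)|y-x|$$
is continuous and satisfies the triangle inequality. It remains to achieve $c\le0$ on $(a,b)$ and on the retained limit steps.

Take $v\in V\cap\widehat N(X;0)$ and put $\ell(x)=\langle v,x\rangle-3\theta|x|$, so that $\ell\in\mathcal S(Q)$. Let $R$ be so small that $2R\le\rho$, $2LR\le\tau$ and
$$-\eta|x|\le\ell(x)\le-2\theta|x|\qquad\forall x\in X\cap R\mathbb B. \tag{5}$$
Let $r$ be the radius given by Lemma 3.3. There are four cases.

*Case 1: $0\notin\operatorname{cl}O$.* Take $g'=g$. The lengths $|b_t-b_t'|$ stay away from zero as $t\to0$. Hence, for small $t$,
$$c(a_t,b_t)\le c(a_t,a_t')+c(a_t',b_t')+c(b_t',b_t)\le2(L+\theta)t-\tau|b_t-b_t'|<0 .$$
Splice at $(a_t,b_t)$.

*Case 2: points $b\in O$ with $f(b)\le\ell(b)+\theta|b|$ accumulate at $0$.* Glue $\varphi=f$ into $g$. By (A2), (A3) and (4), we have $c\le0$ on all limit steps of $\Gamma$. Choose such a point $b$ in $B(0,r)$. By (5), $g'(b)\le-\theta|b|$, so $c(0,b)<0$. For small $t$,
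$$c(a_t,b)\le c(a_t,a_t')+c(a_t',b)<0. \tag{6}$$
Splice at $(a_t,b)$.

*Case 3: points $a\in I$ with $f(a)\ge-\eta|a|$ accumulate at $0$.* Glue $\varphi=f+2\eta|\cdot|$ into $g$. This function descends at rate $\varepsilon-2\eta\ge\theta$ on the limit steps inside $B(0,R)$. So again $c\le0$ on all limit steps of $\Gamma$. For such a point $a$ in $B(0,r)$ we have $g'(a)\ge\eta|a|$, and hence $c(a,0)<0$. Thus $c(a,b_t)\le c(a,b_t')+c(b_t',b_t)<0$ for small $t$. Splice at $(a,b_t)$.

*Case 4: none of the above holds.* Decrease $R$, and with it $r$, so that
$$f\le\ell\ \text{ on }I\cap R\mathbb B,\qquad f-\ell\ge\theta|\cdot|\ \text{ on }O\cap R\mathbb B .$$
Since $0\in\operatorname{cl}O$, there is $t'$ for which
$$s:=\min\{f(x)-\ell(x)\mid x\in O_{t'}\cap R\mathbb B\}<\theta r .$$
Then $s>0$, and the minimum is attained at a point $b$ with $0<|b|<r$. Glue
$$\varphi=\max\{f-s,\ \min\{f,\ell\}\}\in\mathcal S(Q)$$
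into $g$. Within $R\mathbb B$ we have $\varphi=f$ on $I\cup\{0\}$ and $\varphi=f-s$ on $O_{t'}$. By (A2), (A3) and (4), it follows that $c\le0$ on every limit step with both ends in $I\cup\{0\}$ or both ends in $O_{t'}$. This includes every pair $(a_t,a_t')$. Moreover, $g'(b)=f(b)-s=\ell(b)\le-2\theta|b|$, so $c(0,b)<0$. Hence (6) holds for small $t$, and we splice at $(a_t,b)$. The claim is proved.

Now apply the claim successively to the points $d_1,d_2,\dots$ of $D\setminus\{x^\pm\}$, with
$$\sum_k\tau_k<\min\{\tau^*,\ |f(x^-)|/2,\ f(x^+)/2\}.$$
We obtain pairs $(g_k,\Gamma_k)$, taken to be eventually constant if $D$ is finite, and $g_k$ converges uniformly to some $g\in\mathcal S$. Let $X_k$ be the closure of the set of terms of $\Gamma_k$. These compact sets decrease, and $d_k\notin X_k$.

Each $g_k$ descends at rate $\theta/2$ on the limit steps of $\Gamma_k$. If $\|u\|$ is below a bound independent of $k$, Lemma 3.2(1) therefore gives a zero of $g_k+u$ in $X_k$. Passing to the limit, we see that $0$ is a stable value of $g$ on $\bigcap_kX_k$. It remains stable on $\bigcap_kX_k\cap\{|g|\le\alpha\}$ for every $\alpha>0$. For small $\alpha$ this compact set omits $x^\pm$, and so it is disjoint from $D$. □

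The hypothesis on normals cannot be omitted. For $n=1$ and $K=\mathbb R_+$, an interval is thick. Its irrational points form a thin set, because a strongly increasing function has only one zero.

### 3.2. CHARACTERIZATION OF GENERIC GLOBAL METRIC REGULARITY

A *peak system* consists of a compact set $Y\subseteq C$, a bounded sequence $(d_i)$ in $C$ whose closure contains $Y$, radii $r_i\in(0,1]$, and a closed ball $B$ containing all $B(d_i,r_i)$. A continuous function $g$ on $B$ is *peaked* if
$$0\in\operatorname{int}g(Y)\qquad\text{and}\qquad g\le g(d_i)\ \text{ on }C\cap B(d_i,r_i)\ \text{ for all }i .$$
It is *robustly peaked* if every $\tilde g$ with sufficiently small $\|\tilde g-g\|_B$ is peaked. This is the case if $0$ is a stable value of $g$ on $Y$ and, for some $\theta>0$ independent of $i$,
$$g(x)\le g(d_i)-\theta|x-d_i|\qquad\forall x\in C\cap B(d_i,r_i). \tag{7}$$

**PROPOSITION 3.5.** *If $P(C)$ is thick, then some $g\in\mathcal S$ is robustly peaked for some peak system.*

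*Proof.* By Lemma 3.1, some $X=P_k$ is thick. Put $V=V_{k+1}$. By (3) there is a countable set $D\subseteq C$ with $X\subseteq\operatorname{cl}D$ such that $\widehat N(C;d)$ meets $V$ for each $d\in D$. Since $\widehat N(C;d)\subseteq\widehat N(X;d)$ for $d\in X$, Lemma 3.4 applies to $D\cap X$. It gives a compact set $Y\subseteq X\setminus D$ on which some $f\in\mathcal S$ has the stable value $0$.

Choose distinct points $d_i\in D$ which cluster at every point of $Y$ and satisfy $\operatorname{dist}(d_i,Y)\to0$. They have no cluster point outside $Y$. So there are pairwise disjoint balls $B(d_i,R_i)$, disjoint from $Y$, with $R_i\le2^{-i}$. Take $v_i\in V\cap\widehat N(C;d_i)$ and $\theta>0$ with $V+2\theta\mathbb B\subseteq U$. The function $f$ and all the functions
$$\varphi_i(x)=f(d_i)+\langle v_i,x-d_i\rangle-2\theta|x-d_i|$$
belong to one class $\mathcal S(Q)$ with $Q\subseteq U$.

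Glue the $\varphi_i$ successively into $f$ on these balls, with parameters $\tau_i$ such that $Q+(\sum_i\tau_i)\mathbb B\subseteq U$. The limit $g$ belongs to $\mathcal S$, equals $f$ on $Y$, and equals $\varphi_i$ near $d_i$. Since $v_i$ is a Fréchet normal, (7) holds for small $r_i$. □

**THEOREM 3.6.** *Let $C\subseteq\mathbb R^n$ be closed and $m\ge1$.*

(1) *If $P(C)$ is thin, then global metric regularity with respect to $C$ is generic in $\mathcal M_m$. For compact $C$ it holds on an open dense set.*

(2) *If $P(C)$ is thick, then there is a nonempty open set $W\subseteq\mathcal M_m$ none of whose members is globally metrically regular. For every gauge $\omega$, a generic member of $W$ has a feasible point without an $\omega$-error bound.*

*Consequently, thinness of $P(C)$ is equivalent to each of the following: global metric regularity is generic; it is dense; for some gauge $\omega$, a generic constraint has $\omega$-error bounds at all feasible points.*

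*Proof.* (1) For a closed ball $B$, the condition $\partial_cf_i(x)\subseteq U$ for all $x\in B$ is open, by upper semicontinuity of $\partial_c$ and the sum rule. It is dense, as one sees by adding $\langle w,\cdot\rangle$ with small $w\in U$. Together with Lemma 3.1, this shows that for generic $f$ all $\partial_cf_i(x)$ lie in $U$ and no $f_i$ vanishes on $P(C)$. At a feasible point with an active component we then have $N(C;x)\cap U=\emptyset$. Since $U$ is convex, (2) follows.

If $C$ is compact, the set of all $f$ satisfying (2) at every feasible point is open. Indeed, let $f^j\to f$ and let $f^j$ violate (2) at a feasible point $x_j$. Along a subsequence, the points, the convex coefficients and the subgradients converge. We have $\partial_cf_i^j(x_j)\subseteq\partial_cf_i(x_j)+o(1)\mathbb B$, and both $\partial_cf_i$ and $N(C;\cdot)$ have closed graphs. Thus $f$ violates (2) at the limit point.

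(2) Take $g$ and the peak system from Proposition 3.5. For small $\varepsilon>0$, every member of
$$W=\{f\in\mathcal M_m\mid\|f_1-g\|_B<\varepsilon,\ \ f_2,\dots,f_m>0\text{ on }B\}$$
has a peaked first component. The set $W$ is open and contains $(g,1,\dots,1)$.

Let $f\in W$ and choose $\bar x\in Y$ with $f_1(\bar x)=0$. This point is feasible, and there are points $d_i$ arbitrarily close to it. For $t>0$ and $y=(f_1(d_i)+t,0,\dots,0)$,
$$|(y-f(d_i))_+|=t,\qquad\operatorname{dist}(d_i,M_f(y))\ge r_i .$$
Letting $t\to0$ with $i$ fixed shows that metric regularity fails at $\bar x$.

Given $\omega$, let $W_k$ consist of all $f\in W$ such that, for some $i$,
$$-1/k<f_1(d_i)<0\qquad\text{and}\qquad k\,\omega(-f_1(d_i))<r_i. \tag{8}$$
This set is open. It is also dense in $W$: choose $i$ with $|f_1(d_i)|$ small, and add a small constant to $f_1$ which makes this value negative and sufficiently close to zero.

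For $f\in\bigcap_kW_k$ we obtain points $x_k\in C\cap B$ with $f_1(x_k)\to0$ and
$$\operatorname{dist}(x_k,M_f(0))>k\,\omega(|(-f(x_k))_+|).$$
Every cluster point of $(x_k)$ is feasible and has no $\omega$-error bound. The final assertion follows from (1), (2) and Baire's theorem. □

### 3.3. GEOMETRIC CRITERIA

Countable sets are thin. A nondegenerate continuum is thick, since some function $\langle w,\cdot\rangle$ with $w\in U$ is nonconstant on it, and intermediate values are stable. These two facts decide the convex and semialgebraic cases.

**COROLLARY 3.7.**

(1) *For closed convex $C$, global metric regularity is generic if and only if $P(C)$ has at most one point. If $C$ is also nonempty and compact, this means that $C\subseteq b-K$ for some $b\in C$.*

(2) *For semialgebraic $C$ and $K$, it is generic if and only if $P(C)$ is finite.*

*In both cases, $P(C)$ contains a nondegenerate continuum whenever the condition fails.*

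*Proof.* For nonempty convex $C$ we have $P(C)=\bigcup_{w\in U}\partial\sigma_C(w)$. Suppose that $x_0\ne x_1$ and $x_i\in\partial\sigma_C(w_i)$ with $w_i\in U$. If some $\partial\sigma_C(w)$ with $w\in U$ has two points, then $P(C)$ contains a segment. Otherwise $w_0$ and $w_1$ lie in the interior of the domain of $\sigma_C$, and $\nabla\sigma_C$ exists and is continuous along $[w_0,w_1]$, by [21, Theorems 23.4, 25.1 and 25.5]. This gives a path from $x_0$ to $x_1$ in $P(C)$.

For nonempty compact convex $C$, the equality $P(C)=\{b\}$ says that $b$ is the unique maximizer of every $\langle w,\cdot\rangle$ with $w\in U$. By the bipolar theorem, this is equivalent to $b\in C\subseteq b-K$.

In (2), the set $P(C)$ is semialgebraic, so it is finite or contains an arc. □

For $K=\mathbb R^n_+$, part (1) contains Lemma 3.17 and Corollary 3.18 of [13]. It also proves that regularity is not generic over the half-plane of [13, Example 3.19].

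Totally disconnected sets can be thick as well. The next two theorems identify two different reasons for this.

**THEOREM 3.8.** *Let $P(C)$ have $\sigma$-finite length. If it is purely unrectifiable, then it is thin. The converse holds provided that $\widehat N(C;x)\cap U\ne\emptyset$ for all $x\in P(C)$, in particular if $C$ is Clarke regular.*

*Proof.* Let $X\subseteq P(C)$ be compact and purely unrectifiable, and let $f\in\mathcal S$. The graph of $f|_X$ is a bi-Lipschitz image of $X$. By Theorem 2.4, $(f+\langle a,\cdot\rangle)(X)$ is a null set for almost every $a\in\mathbb R^n$. So any prescribed value is removed by an affine perturbation that is arbitrarily small on $X$. Thus $X$ is thin.

For the converse, consider the closed sets
$$E=\{x\in C\mid\langle w,y-x\rangle\le\theta|y-x|\ \ \forall y\in C\cap B(x,\rho)\}$$
with rational $w$ and rational $\theta,\rho>0$ such that $w+\theta\mathbb B\subseteq U$. By hypothesis they cover $P(C)$. If $P(C)$ is not purely unrectifiable, then neither is some compact set $X\subseteq P_k\cap E$ of diameter less than $\rho$. On $X$, the function $\langle w,\cdot\rangle$ is $\theta$-Lipschitz. Subtracting a $\theta$-Lipschitz extension of this restriction from $\langle w,\cdot\rangle$ gives a function $f_0\in\mathcal S$ which vanishes on $X$.

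By [11, Lemma 3.2.18], there is a bi-Lipschitz embedding $\gamma:T\to X$ of a compact set $T\subseteq\mathbb R$ of positive measure. Choose $t^-<t^+$ in $T$ such that $T$ fills more than half of $[t^-,t^+]$. Let $\psi$ be a primitive of the function equal to $1$ on $T$ and to $-1$ elsewhere. Then $\psi(t^-)<\psi(t^+)$, and we may arrange $\psi(t^-)<0<\psi(t^+)$.

Increasing sequences from $t^-$ to $t^+$ through finite $1/j$-nets of $T\cap[t^-,t^+]$ form a ladder. Its nontrivial limit steps cross gaps of $T$, so $\psi$ descends on them at rate $1$. Extend $\psi\circ\gamma^{-1}$ to a Lipschitz function $\tilde\psi$ on $\mathbb R^n$. For small $\alpha>0$, the function $f_0+\alpha\tilde\psi$ lies in $\mathcal S$. Lemma 3.2, applied to the image of the ladder, shows that $X$ is thick. □

The additional hypothesis in the converse is needed. If $K=\mathbb R_+$ and $C\subseteq\mathbb R$ is a Cantor set of positive measure, then $P(C)=C$ is thin.

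**THEOREM 3.9.** *Every compact set of lower dimension greater than one is thick. A uniformly disconnected set is thick if and only if it contains such a compact set.*

*Proof.* Let $Y$ have lower dimension greater than one, with constants $s,c$. Take $w\in U$ with $|w|\le1$ and put $f=\langle w,\cdot\rangle$. Choose $\Lambda>4$ with $w+\frac{16}{\Lambda-4}\mathbb B\subseteq U$. Then choose an integer $H>\Lambda$ with $c(H/\Lambda)^s\ge12H$, and put $r_k=H^{-k}\operatorname{diam}Y$.

We construct a rooted tree of points $y_\nu\in Y$. Each node $\nu$ of generation $k$ has $12H$ children in $y_\nu+r_k\mathbb B$, at mutual distances at least $\Lambda r_{k+1}$. All its descendants lie within $2r_k$ of $y_\nu$. Infinite branches converge to points of $Y$, and two branches which first differ in generation $k$ have limits at distance at least $(\Lambda-4)r_k$.

We shall give each node of generation $k$ a *shift* $a_\nu$ with $|a_\nu|\le4r_k$. Unspecified shifts are zero. Summing the shifts along branches defines a function $u$ on the limit set, with Lipschitz constant at most $16/(\Lambda-4)$. After extension, $f+u\in\mathcal S$. Let $z_\nu$ be the sum of $f(y_\nu)$ and the shifts of $\nu$ and all its ancestors, and call $z_\nu-a_\nu$ the *initial position* of $\nu$. If $\nu$ has generation $k$, the initial position of each child differs from $z_\nu$ by a fixed number of modulus at most $r_k$.

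*Spreading.* Put $G_0=12H^2+1$. Suppose that $G\ge G_0$ nodes of generation $k$ have their initial positions in a half-open interval $J$ of length $r_k$. We show that their shifts can be chosen so that each of the $H$ equal half-open subintervals of $J$ contains the initial positions of at least $2G$ of their children.

Choose their values $z_\nu$ independently and uniformly in the concentric interval of length $3r_k$. The shifts are then at most $2r_k$ in modulus. Each child falls into a given subinterval with probability $1/(3H)$. The number of children falling there has mean $4G$ and variance at most $12H\cdot4G$. By Chebyshev's inequality, it is below $2G$ with probability at most $12H/G$. Since $12H^2/G<1$, some choice works for all subintervals.

*Covering.* Fix $l_0,l_1\in\mathbb N$ with $12^{l_0}\ge5G_0$ and $2^{l_1}\ge2H^{l_0}$, and put $l=l_0+l_1$. Consider a node $\nu$ of generation $k$ and its $(12H)^{l_0}$ descendants $\nu'$ of generation $k+l_0$. By the pigeonhole principle, some half-open interval $J_\nu\subseteq[-3r_k,3r_k]$ of length $r_{k+l_0}$ contains $f(y_{\nu'})-f(y_\nu)$ for at least $G_0$ of them. This interval does not depend on any shifts.

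Declare the root *active*. Suppose that $\nu$ is active, has generation $k$, and that $z_\nu$ is determined. Give its descendants in generations $k+1,\dots,k+l_0-1$ the shift zero. Then apply spreading $l_1$ times, starting with $z_\nu+J_\nu$ and continuing separately in each subinterval. This divides $z_\nu+J_\nu$ into intervals of length $r_{k+l}$, each containing the initial positions of at least $2H^{l_0}$ descendants $\nu'$ of generation $k+l$.

Declare these descendants active. Shift them so that every point of the interval in question is within $\frac14r_{k+l+l_0}$ of the midpoint of one of the intervals $z_{\nu'}+J_{\nu'}$. Shifts of modulus at most $4r_{k+l}$ suffice. Thus, for each $t\in z_\nu+J_\nu$, some active descendant $\nu'$ of generation $k+l$ satisfies
$$\big(t-\tfrac14r_{k+l+l_0},\ t+\tfrac14r_{k+l+l_0}\big)\subseteq z_{\nu'}+J_{\nu'}. \tag{9}$$
Continue inductively.

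Let $t_0$ be the midpoint of $z_\nu+J_\nu$ for the root, and let $e$ be a function with $\|e\|<\min\{r_{l_0}/2,\ H^{-l-l_0}/8\}$. We have $|e(y_{\nu'})-e(y_\nu)|\le2r_k\|e\|$. So (9) yields a branch whose active nodes all satisfy $t_0-e(y_\nu)\in z_\nu+J_\nu$. At its limit, $f+u+e$ takes the value $t_0$. Hence $Y$ is thick.

*The converse.* Let a Lipschitz function $f$ have a stable value on a uniformly disconnected compact set $X$. Ultrametric balls give nested finite partitions of $X$, starting with $\{X\}$. The members $X_\nu$ of generation $k$ are compact, have diameters at most $\Lambda2^{-k}$, and have mutual distances at least $2^{-k}/\Lambda$, for a new constant $\Lambda$.

Consider sums $u=\sum a_\nu1_{X_\nu}$ over the generations $k\ge1$, with $|a_\nu|\le\varepsilon2^{-k}$. They satisfy $|u|\le\varepsilon$ and $\operatorname{Lip}u\le4\Lambda\varepsilon$. For $\nu$ of generation $k$, put
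$$S_\nu=\bigcap_u(f+u)(X_\nu),\qquad S_\nu'=\{t\mid[t-\varepsilon2^{-k},t+\varepsilon2^{-k}]\subseteq S_\nu\},$$
where $u$ ranges over the sums involving only proper descendants of $\nu$. Fix $\varepsilon$ so small that $S_\nu\neq\emptyset$ for the root. The sets $S_\nu$ are compact, and their measures satisfy $|S_\nu|\le L2^{-k}$ for some $L>2\varepsilon$.

The coefficients belonging to different children can be chosen independently. If $t$ lies in no $S_{\nu'}'$ with $\nu'$ a child of $\nu$, it can therefore be avoided on all children at once. Hence $S_\nu\subseteq\bigcup_{\nu'}S_{\nu'}'$.

Call $\nu$ *good* if $S_\nu'\neq\emptyset$. The root has a good child $\nu_0$. For good $\nu$ we have $|S_\nu|\ge2\varepsilon2^{-k}$ and
$$|S_\nu'|\le|S_\nu|-2\varepsilon2^{-k}\le q|S_\nu|,\qquad q=1-2\varepsilon/L .$$
Thus $|S_\nu|\le q\sum|S_{\nu'}|$, the sum being over the good children. By iteration, each good node is joined through good nodes to at least $(2\varepsilon/L)(2/q)^j$ descendants $j$ generations later. The infinite branches of good nodes starting at $\nu_0$ define a compact subset of $X$. By the diameter and separation bounds, it has lower dimension greater than one, with exponent $s=\log_2(2/q)$. □

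**EXAMPLE 3.10.** Let $K=\mathbb R^n_+$ and $C=E^n$, where $E\subseteq\mathbb R$ is compact and nowhere dense. The left endpoints of complementary intervals are dense in $E$. At points whose coordinates are all of this kind, $\mathbf 1$ is a Fréchet normal. Hence $P(C)=C$.

(a) Let $n=2$, and let $E$ be the symmetric Cantor set with contraction ratio $\lambda<1/2$. Then $C$ is uniformly disconnected and Ahlfors regular of dimension $\log4/\log(1/\lambda)$. By Theorems 3.6 and 3.9, global metric regularity is generic if and only if $\lambda\le1/4$.

(b) Let $b\ge3$, and let $E$ consist of the numbers in $[0,1]$ whose digits in base $b$ lie in $\{0,\dots,b-2\}$ and vanish at all positions in $\bigcup_j[j^3,j^3+j]$. These positions have density zero, so $C$ has Hausdorff dimension $n\log(b-1)/\log b$. The set is uniformly disconnected. A ball of radius $b^{-j^3}$ contains only a bounded number of its points at mutual distances at least $b^{-j^3-j}$. So no subset has lower dimension greater than one, and regularity is generic. □

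### 3.4. CHANCE CONSTRAINTS

From now on, $C$ is compact and $0<p<1$. Let $\mathcal F_m$ be the set of locally Lipschitzian distribution functions on $\mathbb R^m$, with the same topology as before, and let $\mathcal D_m$ be the subset of those having a density. By tightness, a member of the closure of $\mathcal F_m$ belongs to $\mathcal F_m$ exactly if, for each $k$, it gives some box a mass greater than $1-1/k$. So $\mathcal F_m$ is a $G_\delta$ in its closure, and it is completely metrizable.

We use the following construction. Let $\phi_1,\dots,\phi_m$ be nondecreasing Lipschitz functions on $\mathbb R$, and fix a cube. For small $\alpha>0$, there is $F_0\in\mathcal D_m$ with
$$F_0(y)=p\exp\Big(\alpha\sum_l\phi_l(y_l)\Big)\quad\text{on the cube}. \tag{10}$$
Indeed, each factor $p^{1/m}e^{\alpha\phi_l}$ has values in $(0,1)$ on the corresponding edge, and so extends to a univariate Lipschitz distribution function. The resulting distribution has independent components and a bounded density.

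**THEOREM 3.11.** *Consider (1) with $(F,h)$ in $\mathcal F_m\times\mathcal M_m$ or in $\mathcal D_m\times\mathcal M_m$.*

(1) *If $P(C)$ is thin, the constraint is globally metrically regular for an open dense set of pairs.*

(2) *If $P(C)$ is thick, global metric regularity fails on a nonempty open set $W$ of pairs. In the case of $\mathcal F_m$, for every gauge $\omega$, a generic pair in $W$ has a feasible point without an $\omega$-error bound.*

*Proof.* (1) Let $G$ consist of the pairs such that, for all $x\in C$,
$$\partial_cF(h(x))\subseteq\operatorname{int}\mathbb R^m_+\qquad\text{and}\qquad F(h(x))=p\ \Rightarrow\ N(C;x)\cap\operatorname{conv}\bigcup_i\partial_ch_i(x)=\emptyset .$$
The compactness argument of Theorem 3.6 shows that $G$ is open. For pairs in $G$, Clarke's chain rule [7] shows that each element of $\partial_c(F\circ h)(x)$ is a positive multiple of an element of $\operatorname{conv}\bigcup_i\partial_ch_i(x)$. So (2) holds for $F\circ h-p$.

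To prove density, start with any pair. As in [13, Lemma 3.14], mix $F$ with a small amount of a standard normal distribution. Add $\langle w,\cdot\rangle$, with small $w\in U$, to every component of $h$. Denote the new pair again by $(F,h)$. Now $\partial_cF\subseteq\operatorname{int}\mathbb R^m_+$ everywhere, and the equation
$$F(y-q(y)\mathbf 1)=p$$
defines a nondecreasing function $q$ with $q(y+t\mathbf 1)=q(y)+t$. These two properties make $q$ Lipschitz, and they give $q\circ h-\langle w,\cdot\rangle\in\mathcal M_1$.

Choose $k$ such that $C\subseteq k\mathbb B$ and $\partial_ch_i(x)\subseteq V_k$ for all $i$ and all $x\in C$. By Lemma 3.1(1), there is $u$ with arbitrarily small $\|u\|$ such that $q\circ h+u$ has no zero in $P_{k+1}$. Put $\tilde h=h+u\mathbf 1$. For small $\|u\|$, we have $\tilde h\in\mathcal M_m$ and $\partial_c\tilde h_i\subseteq V_{k+1}$ on $C$. Since $q\circ\tilde h=q\circ h+u$, we also have $F\circ\tilde h\ne p$ on $P_{k+1}$. Thus $(F,\tilde h)\in G$.

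(2) Take $g$ and $B$ from Proposition 3.5 and put $h_0=g\mathbf 1$. Use (10) with $\phi_l(t)=t$ on a cube containing $h_0(B)$ in its interior. For $(F,h)$ near $(F_0,h_0)$, we have on $B$
$$\log\frac{F\circ h}{p}=m\alpha g+\alpha\sum_l(h_l-g)+\Big(\log\frac F{F_0}\Big)\circ h .$$
The last two terms are small in $\|\cdot\|_B$. Hence the left side is peaked for all pairs in an open neighborhood $W$, and then so is $F\circ h-p$. As in Theorem 3.6, this excludes global metric regularity.

Define $W_k$ by (8), with $F\circ h-p$ in place of $f_1$. These sets are open. For a pair in $W$, some value $F(h(d_i))$ exceeds $p$ by an arbitrarily small positive amount. Mix $F$, with a small weight $\gamma$, with a member of $\mathcal D_m$ vanishing on $h(B)$. This multiplies the value by $1-\gamma$, so it can be placed as closely below $p$ as we wish. Hence $W_k$ is dense in $W$, and we conclude as in Theorem 3.6. □

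Finally, we let only the distribution vary.

**THEOREM 3.12.** *Let $K=\mathbb R^n_+$, and consider the constraint $F(x)\ge p$, $x\in C$, with $F$ in $\mathcal F_n$ or in $\mathcal D_n$.*

(1) *If $P(C)$ is finite, global metric regularity holds on an open dense set.*

(2) *If $P(C)$ contains a nondegenerate continuum, it fails throughout an open neighborhood $W$ of some distribution with independent components and a bounded density. In the case of $\mathcal F_n$, for every gauge $\omega$, a generic $F\in W$ has a feasible point without an $\omega$-error bound.*

*In particular, the criteria of Corollary 3.7 apply to this constraint when $C$ is convex or semialgebraic.*

*Proof.* (1) The conditions $\partial_cF\subseteq\operatorname{int}\mathbb R^n_+$ on $C$ and $F\ne p$ on $P(C)$ are open and imply (2). To see that they are dense, mix $F$ first with a standard normal distribution and then with a member of $\mathcal D_n$ vanishing near $C$.

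(2) A countable union of totally disconnected compact sets is zero-dimensional [15, Chapter II]. Hence some $P_k$ contains a nondegenerate continuum $Y$. By (3), there are points $d_i\in C$ whose closure contains $Y$ and which have Fréchet normals $v_i\in V_{k+1}$. Let $t_1,t_2,\dots$ enumerate, without repetition, all coordinates of these points.

For $\delta>0$, choose
$$0<\rho_j\le4^{-j}\min\{\delta,\ |t_j-t_l|\ (l<j)\}.$$
Starting with the constant function $1$, successively reset its values to $1$ on $(t_j-\rho_j,t_j)$ and to $0$ on $(t_j,t_j+\rho_j)$. Since $\sum_j\rho_j<\infty$, the process converges almost everywhere. The primitive $\phi$ of the limit, with $\phi(0)=0$, is nondecreasing and Lipschitz, and $|\phi(t)-t|\le\delta$.

If $j>l$ and $(t_j-\rho_j,t_j+\rho_j)$ meets $(t_l-\rho,t_l+\rho)$, then $|t_j-t_l|\le2\rho$, and so $\rho_j\le2\cdot4^{-j}\rho$. Each fixed $j$ is excluded for small $\rho$, so these intervals have total length $o(\rho)$. Therefore $\phi$ has left derivative $1$ and right derivative $0$ at every $t_l$.

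Choose $w\ge(k+2)\mathbf 1$ such that $\langle w,\cdot\rangle$ is nonconstant on $Y$. For small $\delta$ and a suitable constant $c$, the function
$$g(x)=\sum_lw_l\phi(x_l)-c$$
takes both signs on $Y$. Thus $0$ is a stable value of $g$ on $Y$. The coordinates of $v_i$ lie in $[1/(k+1),k+1]$, so
$$g(d_i+z)-g(d_i)=\sum_lw_l\min\{z_l,0\}+o(|z|)\le\langle v_i,z\rangle-\frac{|z|}{k+1}+o(|z|).$$
This gives (7) for small $r_i$, and hence $g$ is robustly peaked.

By (10), there is a product distribution function $F_0$ equal to $pe^{\alpha g}$ on a cube containing $B$. For $F$ near $F_0$, the function $\log(F/p)=\alpha g+\log(F/F_0)$ is peaked. The rest of the proof of Theorem 3.11(2) applies without change. □

The failure of error bounds in the last two theorems is an instability with respect to the probability measure itself. Suppose that $x\in C$ violates (1) by a small amount $\delta>0$. Mix $F$, with weight $\delta/(1-p)$, with a distribution function equal to $1$ on $h(C)$. This makes $x$ feasible and changes $F$ by at most $\delta/(1-p)$ in the Kolmogorov distance $d_K$. Now apply the theorems to the gauge $\omega(\cdot/(1-p))$. For generic data in $W$, with distribution functions ranging over $\mathcal F_m$ or $\mathcal F_n$ respectively, the excess of the perturbed feasible set over the original one is not $O(\omega(d_K))$.

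## References

1. Aliaga, R. J., Gartland, C., Petitjean, C. and Procházka, A.: Purely 1-unrectifiable metric spaces and locally flat Lipschitz functions, *Trans. Amer. Math. Soc.* **375** (2022), 3529–3567.
2. Barbet, L., Dambrine, M., Daniilidis, A. and Rifford, L.: Sard theorems for Lipschitz functions and applications in optimization, *Israel J. Math.* **212** (2016), 757–790.
3. Bate, D.: Purely unrectifiable metric spaces and perturbations of Lipschitz functions, *Acta Math.* **224** (2020), 1–65.
4. Bolte, J., Hochart, A. and Pauwels, E.: Qualification conditions in semialgebraic programming, *SIAM J. Optim.* **28** (2018), 1867–1891.
5. Bonatti, C. and Díaz, L. J.: Persistent nonhyperbolic transitive diffeomorphisms, *Ann. of Math.* **143** (1996), 357–396.
6. Borwein, J. M. and Wang, X.: Lipschitz functions with maximal Clarke subdifferentials are generic, *Proc. Amer. Math. Soc.* **128** (2000), 3221–3229.
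7. Clarke, F. H.: *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
8. Conley, C.: *Isolated Invariant Sets and the Morse Index*, Amer. Math. Soc., Providence, 1978.
9. David, G. and Semmes, S.: *Fractured Fractals and Broken Dreams*, Oxford University Press, 1997.
10. Dekking, M., Simon, K., Székely, B. and Szekeres, N.: The interior of randomly perturbed self-similar sets on the line, *Adv. Math.* **448** (2024), 109724.
11. Federer, H.: *Geometric Measure Theory*, Springer, New York, 1969.
12. Fraser, J. M.: *Assouad Dimension and Fractal Geometry*, Cambridge University Press, 2020.
13. Henrion, R.: Characterization of stability for cone increasing constraint mappings, *Set-Valued Anal.* **5** (1997), 323–349.
14. Henrion, R. and Römisch, W.: Metric regularity and quantitative stability in stochastic programs with probabilistic constraints, *Math. Programming* **84** (1999), 55–88.
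15. Hurewicz, W. and Wallman, H.: *Dimension Theory*, Princeton University Press, 1941.
16. Ioffe, A. D.: A Sard theorem for tame set-valued mappings, *J. Math. Anal. Appl.* **335** (2007), 882–901.
17. Jongen, H. T., Jonker, P. and Twilt, F.: *Nonlinear Optimization in $\mathbb R^n$, II: Transversality, Flows, Parametric Aspects*, Lang, Frankfurt a. M., 1986.
18. Mattila, P.: *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.
19. Mordukhovich, B. S.: Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions, *Trans. Amer. Math. Soc.* **340** (1993), 1–35.
20. Moreira, C. G. and Yoccoz, J.-C.: Stable intersections of regular Cantor sets with large Hausdorff dimensions, *Ann. of Math.* **154** (2001), 45–96.
21. Rockafellar, R. T.: *Convex Analysis*, Princeton University Press, 1970.
22. Römisch, W. and Schultz, R.: Distribution sensitivity for certain classes of chance-constrained models with applications to power dispatch, *J. Optim. Theory Appl.* **71** (1991), 569–588.
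23. Spingarn, J. E. and Rockafellar, R. T.: The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* **4** (1979), 425–430.
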